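# When Inverted Inner-level Regularization Helps MAML: Tight Generalization and Test Error Bounds Beyond Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. proposed training MAML with a negative ("inverted") L2 penalty at the inner level. They supported it with a generalization bound that increases with the penalty coefficient $\delta$. That bound needs a strongly convex meta-loss, diverges as strong convexity is lost, and has no matching lower bound in $\delta$. We remove the convexity condition and determine the order of the worst-case generalization error for every $\delta$ in their range. For $m$ tasks with $2n$ samples each and $N=mn$, it is
$$\frac{1}{N\max\{\delta_*-\delta,\;N^{-1/3}\}}+(\delta-\delta_*)_+ ,$$
where $\delta_*$ is an explicit threshold. The upper bound holds in every dimension and after any number of iterations. We also determine the order of the worst-case test error for small $|\delta|$. When $\delta_*=-\varepsilon$ is slightly negative, the best small nonnegative coefficient gives $N^{-2/3}+\varepsilon$, while inverted regularization gives $N^{-2/3}+\varepsilon^{4/3}$.

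## 1. Introduction

Meta-learning uses data from several tasks to prepare a model for quick adaptation. In MAML [3], the inner level takes a gradient step on a support batch, and the outer level adjusts the initialization so that this step does well on query data. Training passes over a finite sample many times, so the learned initialization may overfit.

Fallah et al. [2] bounded this overfitting for strongly convex losses. Wang et al. [1] added a penalty $\frac\delta2\|w\|^2$ to the inner loss during training and extended the bound. Since their bound increases with $\delta$, they concluded that $\delta$ should be negative.

This leaves two questions. First, the argument requires every meta-loss to be strongly convex. What happens when that curvature vanishes or becomes negative? Second, comparing upper bounds does not compare errors. Does inverted regularization reduce the worst-case error itself?

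We answer both, with the step-size range of [1] and weaker assumptions on the loss.

- **Generalization error.** We prove a bound that is uniform in the training time and holds for convex and nonconvex meta-losses (Theorem 1). We match it for every $\delta$, $m$, $n$ and batch size (Theorem 2).
- **Training bias.** We prove a bound that stays finite at the threshold (Theorem 3).
- **Test error.** We give matching bounds for small $|\delta|$ (Theorem 4). In this range, inverted regularization can gain an unbounded factor, but only in a regime excluded by the hypotheses of [1] (Corollary 1).

## 2. Related Work

**Generalization of meta-learning.** The closest results are Theorem 2 of [2] and Theorem 1 of [1]. Both combine the curvature estimate of Finn et al. [4] with the stability analysis of Hardt et al. [5]. Chen et al. [6], Guan et al. [7], and Wang and Arora [8] study transfer to new random tasks, whereas the tasks here recur at test time, as in [1, 2]. Bernacchia [9] found a benefit from negative inner learning rates in linear models. Our subject is the dependence on $\delta$ across the loss of convexity, which is already at issue for support batches of size one.

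**Stability and long training.** Richards and Rabbat [10] treat weakly convex losses, with bounds that grow with training time. Hendrickx and Olshevsky [11] give time-uniform bounds for smooth convex losses. Park et al. [12] use the fact that contractive SGD forgets its past to build small covers. We also use forgetting, at a polynomial rate, and combine it with generalization of gradients. The latter is due to Lei [13], building on second-moment arguments in [14, 15]. Our Lemma 2 adapts it to overlapping episodes. One of our lower bounds uses the unobserved-coordinate idea of Shalev-Shwartz et al. [16].

## 3. Preliminary

We use the setting of [1, 2]. Each task $i\le m$ has a distribution $\mathcal P_i$ on $\mathcal Z$, a support set $\mathcal S_i^{\rm in}$ and a query set $\mathcal S_i^{\rm out}$. Each set holds $n$ draws from $\mathcal P_i$, and all draws are independent. Write $\mathcal S$ for the whole sample and $N=mn$.

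Let $K\le n$. For $\mathcal D\in\mathcal Z^K$, let $\hat{\mathcal L}(w,\mathcal D)$ be the average of $\ell(w,z)$ over $\mathcal D$. Define
$$U_\delta(w,\mathcal D)=(1-\alpha\delta)w-\alpha\nabla\hat{\mathcal L}(w,\mathcal D),\qquad \psi_\delta(w;\mathcal D,z)=\ell(U_\delta(w,\mathcal D),z).$$

An *episode* consists of a task, $K$ of its support samples with distinct indices, and one of its query samples. Let $\hat F_\delta(w)=\hat F_\delta(w,\mathcal S)$ be the average of $\psi_\delta$ over all episodes.

No penalty is used at test time. We therefore set
$$\hat F=\hat F_0,\qquad F=\mathbb E_{\mathcal S}\hat F,\qquad \Phi=F-\hat F,$$
and assume these expectations exist. For an output $w$ in a closed convex set $\mathcal W\subset\mathbb R^d$, the *generalization error* is $\mathbb E\Phi(w)$ and the *test error* is $\mathbb EF(w)-\min_{\mathcal W}F$.

## 4. Method

### 4.1. MAML with Inner-level Regularization

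We study the algorithm of [1], with the projection step of [2]. Fix $w^0\in\mathcal W$ and step sizes $\beta_t$, independently of the data. Iteration $t$ samples $r$ tasks uniformly. From each, it samples $K$ distinct support indices and $b$ query indices uniformly. With $\Psi_t$ the average of $\psi_\delta$ over these $rb$ episodes, the update is
$$w^{t+1}=\Pi_{\mathcal W}\big(w^t-\beta_t\nabla\Psi_t(w^t)\big).\tag{1}$$
We call a schedule *convergent* if $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$.

### 4.2. Intuition for the Analysis

The meta-loss can have negative curvature only where the inner Hessian changes. But a changing Hessian cannot stay at its least favorable value along a whole segment. This supplies some extra curvature, which makes (1) forget its starting point at a polynomial rate.

We then compare the output with runs restarted at geometrically spaced times before the end. Short runs are stable, and long runs are close to the output. Chaining these comparisons gives the sharp rate.

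## 5. Theoretical Analysis

Throughout, $0<\mu<L$, $\rho,G>0$, $0<\alpha\le\frac1{2L}$ and $\delta<\frac1{2\alpha}$.

**Assumption 1.** *There is a convex set $\mathcal V$ containing $U_\delta(w,\mathcal D)$ and $U_0(w,\mathcal D)$ for all $w\in\mathcal W$ and $\mathcal D\in\mathcal Z^K$. For every $z$, the function $\ell(\cdot,z)$ is $C^2$ and satisfies:*

1. *$\mu I\preceq\nabla^2\ell\preceq LI$ on $\mathbb R^d$;*
2. *$\|\nabla\ell\|\le G$ on $\mathcal V$;*
3. *$\nabla^2\ell$ is $\rho$-Lipschitz on $\mathcal W$ and $\rho$-Lipschitz on $\mathcal V$.*

In [1], conditions 2 and 3 are stated without a domain. No strongly convex function has bounded gradient on $\mathbb R^d$, so a restriction is necessary. We impose the conditions only at iterates and adapted points, and on the segments within each of these two sets.

Put
$$c=1-\alpha\delta,\qquad s=c-\alpha L>0,\qquad s_*=\sqrt{\alpha\rho G/\mu},\qquad \delta_*=\frac{1-\alpha L-s_*}{\alpha},$$
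$$\Delta=\mu s^2-\alpha\rho G=\alpha\mu(s+s_*)(\delta_*-\delta),\qquad \Lambda=(c-\alpha\mu)^2L+\alpha\rho G.\tag{2}$$
As in [1], we always require $0\le\beta_t\le1/\Lambda$.

The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that depend only on $(\alpha,\mu,L,\rho,G)$, and on the radius $R$ where it appears. They can be chosen uniformly on compact sets of these parameters. They never depend on $\delta,m,n,K,r,b,d,T$ or the schedule. In particular, they stay bounded as $\delta_*$ passes through zero.

### 5.1. Generalization Error

Theorem 1 of [1] assumes $\alpha\rho G/\mu<(\frac12-\alpha L)^2$, which is equivalent to $\delta_*>\frac1{2\alpha}$. It bounds the generalization error by
$$\frac{2G^2(1+\alpha L)\big(c-\alpha\mu+(1+c+\alpha L)\alpha LK\big)}{N}\Big(\frac1\Lambda+\frac1\Delta\Big).\tag{3}$$
We make no assumption on $\delta_*$.

**Theorem 1 (generalization bound).** *Under Assumption 1, for every $T$,*
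$$|\mathbb E\Phi(w^T)|\lesssim\mathcal G(\delta):=\frac1{N\max\{\delta_*-\delta,\,N^{-1/3}\}}+(\delta-\delta_*)_+ .\tag{4}$$
*If $\nabla^2\ell(\cdot,z)$ is $\rho$-Lipschitz on all of $\mathbb R^d$, as in [1, 2], then*
$$|\mathbb E\Phi(w^T)|\lesssim\frac1{N\max\{\delta_*-\delta,\,N^{-1/4}\}}+(\delta-\delta_*)_+^2 .\tag{5}$$

For $\delta<\delta_*$, the proof also gives an explicit bound, (10), which is smaller than (3) under the hypotheses of [1]. The main gain is near and beyond the threshold. As $\Delta\downarrow0$, (3) diverges, while (4) stays $O(N^{-2/3})$ and (5) stays $O(N^{-3/4})$. For $\Delta<0$, (3) does not apply.

**Theorem 2 (matching lower bound).** *For every $\delta,m,n,K,r,b$, there is an instance satisfying Assumption 1, with an initial point, such that every convergent schedule gives*
$$\liminf_{T\to\infty}\mathbb E\Phi(w^T)\gtrsim\mathcal G(\delta).$$

Suppose $\delta_*<0$. Then the worst-case generalization error does not tend to zero with $N$ for any $\delta\ge0$. Any fixed inverted coefficient $\delta<\delta_*$ reduces it to $\Theta(1/N)$.

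### 5.2. Training Bias

The penalty is centered at the origin, so we now assume $\|w\|\le R$ on $\mathcal W$. Define
$$\mathcal B(\delta)=\frac{\delta^2}{\max\{\delta_*-\delta,\,|\delta|^{2/3}\}},\qquad\mathcal B(0)=0 .$$

**Theorem 3 (training bias bound).** *Suppose Assumption 1 holds and $\alpha|\delta|\le\frac14$. For every $\mathcal S$ and every minimizer $\hat w$ of $\hat F_\delta$ on $\mathcal W$,*
$$\hat F(\hat w)-\min_{\mathcal W}\hat F\lesssim\mathcal B(\delta)+(\delta-\delta_*)_+^2 .$$

The corresponding bound in [1] has order $\delta^2/(\delta_*-\delta)^2$.

### 5.3. Test Error

Fix $m,n,K,r,b$ and a convergent schedule for each $\delta$. Define
$$\mathrm{TE}(\delta)=\sup\ \liminf_{T\to\infty}\Big(\mathbb EF(w^T)-\min_{\mathcal W}F\Big).$$
The supremum runs over all dimensions, initial points, and instances satisfying Assumption 1 with $\|w\|\le R$ on $\mathcal W$. For $\delta\le\delta_*$ the lower limit is a limit. A finite-time upper bound appears in (14).

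**Theorem 4 (test error).** *There is a constant $\delta_0\in(0,1]$ such that, for $|\delta|\le\delta_0$,*
$$\mathrm{TE}(\delta)\asymp\mathcal G(\delta)+\mathcal B(\delta).$$

**Corollary 1 (when inversion helps).**

1. *If $\delta_*\ge0$, then $\inf_{|\delta|\le\delta_0}\mathrm{TE}(\delta)\asymp\mathrm{TE}(0)$.*
2. *If $\delta_*=-\varepsilon$ with $0<\varepsilon\le\delta_0$, then*
$$\inf_{0\le\delta\le\delta_0}\mathrm{TE}(\delta)\asymp N^{-2/3}+\varepsilon,\qquad \inf_{|\delta|\le\delta_0}\mathrm{TE}(\delta)\asymp\mathrm{TE}(\delta_*)\asymp N^{-2/3}+\varepsilon^{4/3}.$$

The first case contains the regime of [1]. There, a small penalty gains at most a constant factor in the worst case. In the second case the gain is unbounded. For $\varepsilon=N^{-1/2}$, inversion improves the rate from $N^{-1/2}$ to $N^{-2/3}$.

## 6. Conclusion

We determined how the worst-case errors of MAML depend on the inner-level penalty, including when the meta-loss is not convex. Inverted regularization can improve their order by restoring convexity.

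The results concern expected errors, recurring tasks and one inner step. The dependence on $(\alpha,\mu,L,\rho,G,R)$ is not optimized. The lower bounds, and hence Theorem 4 and Corollary 1, refer to the class in Assumption 1. They use a dimension that grows with $N$ and an active constraint. We do not claim that (5) is tight for the smaller class with globally Lipschitz Hessians.

# Supplementary Material

## A. Theoretical Analysis

### A.1. Lemmas

Let $G_0$ be the supremum of $\|\nabla\ell(w,z)\|$ over $\mathcal W\times\mathcal Z$. Taking $\mathcal D=(z,\dots,z)$ gives $\|\nabla\ell(w,z)\|\le G+\alpha L\|\nabla\ell(w,z)\|$. Hence $G_0\le2G$, and strong convexity gives $\operatorname{diam}\mathcal W\le4G/\mu$.

By the chain rule,
$$\nabla\psi_\delta=\big(cI-\alpha\nabla^2\hat{\mathcal L}(w,\mathcal D)\big)\nabla\ell(U_\delta(w,\mathcal D),z),\tag{6}$$
and the matrix factor has spectrum in $[s,c-\alpha\mu]$. Put
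$$B_\delta^{\rm out}=2(c-\alpha\mu)G,\qquad B_\delta^{\rm in}=\alpha L(G+2cG_0).$$
Replacing $z$ changes (6) by at most $B_\delta^{\rm out}$. Replacing one point of $\mathcal D$ changes it by at most $B^{\rm in}_\delta/K$.

Number the samples $Z_1,\dots,Z_{2N}$. Let $B_\delta^j$ be the constant for the type of $Z_j$, and let $\partial_j$ denote the change caused by an arbitrary replacement of $Z_j$.

**Lemma 1.** *On $\mathcal W$, the map $\nabla\hat F$ is $C$-Lipschitz. The map $\partial_j\nabla\hat F$ is bounded by $B_0^j/N$ and is $(C/N)$-Lipschitz. For $j\ne k$, we have $\|\partial_j\partial_k\nabla\hat F\|\le M_{jk}$, where $M_{jk}=C/(Nn)$ within a task and $M_{jk}=0$ across tasks.*

*Proof.* Write $\nabla\psi_0=\Theta(X(w,\mathcal D))$, where $\Theta(J,u)=J\nabla\ell(u,z)$ and $X=(I-\alpha\nabla^2\hat{\mathcal L},U_0)$. The map $X$ is an average of $K$ terms, one for each support point. Each term is $C$-Lipschitz in $w$, and any two differ by at most $C$.

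On the convex set $\{\|J\|\le1\}\times\mathcal V$, the derivative of $\Theta$ is bounded and Lipschitz. Integrating it along $[X_{00},X_{01}]$ and $[X_{10},X_{11}]$ gives
$$\begin{aligned}&\|\Theta(X_{11})-\Theta(X_{10})-\Theta(X_{01})+\Theta(X_{00})\|\\&\qquad\lesssim\|X_{11}-X_{10}-X_{01}+X_{00}\|+\|X_{01}-X_{00}\|\max_i\|X_{1i}-X_{0i}\| .\end{aligned}$$
Thus $\nabla\psi_0$ is $C$-Lipschitz, and its difference in one support point is $(C/K)$-Lipschitz. Its second difference in two support points is at most $C/K^2$. Its second difference in a support point and the query is at most $2B_0^{\rm in}/K$.

A query sample occurs in a fraction $1/N$ of the episodes, and a support sample in a fraction $K/N$. Within a task, a support–query pair occurs in a fraction $K/(Nn)$, and a support pair in a fraction at most $K^2/(Nn)$. Other pairs never occur together. Multiplying by these fractions proves the lemma. ∎

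**Lemma 2 (based on [13–15]).** *Let $A$ be a deterministic map from datasets to $\mathcal W$ with $\|\partial_jA\|\le\gamma_j$. Put $\gamma=\sum_j\gamma_j$. Then*
$$|\mathbb E\Phi(A(\mathcal S))|\le\frac1{2N}\sum_jB_0^j\gamma_j,\qquad \mathbb E\|\nabla\Phi(A(\mathcal S))\|\lesssim N^{-1/2}+\frac\gamma N .$$

*Proof.* Let $\mathcal S'$ be an independent copy of $\mathcal S$. Let $\mathcal S^{[j]}$ take its first $j$ entries from $\mathcal S'$ and the others from $\mathcal S$. Put $f_j=\hat F(\cdot,\mathcal S^{[j]})-\hat F(\cdot,\mathcal S^{[j-1]})$. Then $\mathbb E\Phi(A(\mathcal S))=\sum_j\mathbb Ef_j(A(\mathcal S))$. Exchanging $Z_j$ and $Z_j'$ negates $f_j$ and moves $A(\mathcal S)$ by at most $\gamma_j$. Since $f_j$ is $(B_0^j/N)$-Lipschitz, the first bound follows.

For the second, use the martingale decomposition at each fixed $w$:
$$-\nabla\Phi(w)=\sum_jd_j(w),\qquad d_j(w)=\mathbb E[\nabla\hat F(w)\mid Z_{\le j}]-\mathbb E[\nabla\hat F(w)\mid Z_{<j}].$$
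By Lemma 1, $d_j$ is bounded by $C/N$ and is $(C/N)$-Lipschitz. Also $\|\partial_kd_j\|\le M_{jk}$ for $k\neq j$.

Let $A^j$ be the output of $A$ after $Z_j$ is replaced by a fixed point of $\mathcal Z$. Put $h_j=d_j(A^j)$. Then
$$\Big\|\nabla\Phi(A(\mathcal S))+\sum_jh_j\Big\|\le C\gamma/N.$$
Write $\mathbb E_j$ for integration over $Z_j$. We have $\mathbb E_jh_j=0$, so for $j\ne k$,
$$\mathbb E\langle h_j,h_k\rangle=\mathbb E\langle h_j-\mathbb E_kh_j,\;h_k-\mathbb E_jh_k\rangle\le\Big(\frac{C\gamma_k}N+M_{jk}\Big)\Big(\frac{C\gamma_j}N+M_{jk}\Big).$$
Now $\sum_kM_{jk}\lesssim1/N$ and $\sum_{j,k}M_{jk}^2\lesssim1/N$. Adding the diagonal terms gives $\mathbb E\|\sum_jh_j\|^2\lesssim1/N+(\gamma/N)^2$. ∎

### A.2. Main Results

#### A.2.1 Curvature and Contraction

The constants $\Delta$ and $\Lambda$ in the next lemma come from [1, 4]. We need the additional term in (7).

**Lemma 3.** *Let $\Psi$ be an average of functions $\psi_\delta(\cdot;\mathcal D,z)$. Along unit-speed segments in $\mathcal W$, its second derivative lies in $[\Delta,\Lambda]$ almost everywhere. For $w,w'\in\mathcal W$ and $\zeta=\|w-w'\|$,*
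$$\langle\nabla\Psi(w)-\nabla\Psi(w'),w-w'\rangle\ge\Delta\zeta^2+a\zeta^{2+q}\tag{7}$$
*holds with $q=2$. If the Hessians are globally $\rho$-Lipschitz and $s\ge s_*/2$, it holds with $q=1$. The constant $a>0$ depends only on $(\alpha,\mu,L,\rho,G)$ and an upper bound for $c$.*

*Proof.* It suffices to treat one episode. Put $v=(w-w')/\zeta$. For $\tau\in[0,\zeta]$, define
$$U(\tau)=U_\delta(w'+\tau v,\mathcal D),\qquad f(\tau)=\ell(U(\tau),z),\qquad g(\tau)=\nabla\ell(U(\tau),z),$$
$$H(\tau)=\nabla^2\hat{\mathcal L}(w'+\tau v,\mathcal D),\qquad e(\tau)=\alpha(LI-H(\tau))v.$$
Then $U'=sv+e$ and $\langle v,e\rangle\ge0$. Also $\|e'\|\le\alpha\rho$ almost everywhere, $\|g\|\le G$ and $\|g'\|\le Lc$.

The function $f'$ is Lipschitz, and almost everywhere
$$f''=\langle U',\nabla^2\ell(U,z)\,U'\rangle+\langle e',g\rangle.$$
This is at most $\Lambda$. With $k=\alpha\rho G$, it also gives
$$f''-\Delta\ge2\mu s\langle v,e\rangle+\mu\|e\|^2+\big(k+\langle e',g\rangle\big).\tag{8}$$
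All three terms on the right are nonnegative.

We must show $\int_0^\zeta(f''-\Delta)\ge a\zeta^{1+q}$. Let $E$ be the integral of the third term. Since $\zeta\le4G/\mu$, we are done if $E\ge k\zeta/4$. Assume otherwise.

*Case $q=2$.* Multiply the third term by $1-|2\tau/\zeta-1|\in[0,1]$ and integrate by parts:
$$\frac{k\zeta}4>E\ge\frac{k\zeta}2-\Big(\frac{2G}\zeta+Lc\Big)\int_0^\zeta\|e\| .$$
By Cauchy–Schwarz,
$$\int_0^\zeta\|e\|^2\ge \frac{k^2\zeta^3}{16(2G+Lc\zeta)^2}.$$
The second term of (8) gives the claim.

*Case $q=1$.* Since $f''\ge\Delta$ and $\zeta$ is bounded, we may pass to a subsegment and assume $\zeta\le G/(2Lc)$. On it we may again assume $E<k\zeta/4$. Then
$$\langle e(\zeta)-e(0),g(0)\rangle\le-\tfrac34k\zeta+\tfrac12\alpha\rho Lc\zeta^2\le-\tfrac12k\zeta .$$
So some unit vector $v_1$ satisfies $\langle(H(\zeta)-H(0))v,v_1\rangle\ge\rho\zeta/2$. Put
$$\phi(y)=\langle\nabla\hat{\mathcal L}(w+yv_1,\mathcal D)-\nabla\hat{\mathcal L}(w'+yv_1,\mathcal D),v\rangle.$$
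We have $\phi\le L\zeta$, and $\phi'(y)\ge\rho\zeta/2-2\rho y$ for $y\ge0$. Integrating up to $y=\zeta/4$ gives $L\zeta-\phi(0)\ge\rho\zeta^2/16$. Since $\int_0^\zeta\langle v,e\rangle=\alpha(L\zeta-\phi(0))$, the first term of (8) gives the claim. ∎

Write $\Delta_-=\max\{-\Delta,0\}$, and note that $\Delta_-\le\alpha\rho G\le\Lambda$.

**Lemma 4.** *Apply the same update (1), with step $\beta\le1/\Lambda$, to two points at distance $\zeta$. Their new distance satisfies $\zeta_+\le(1-\beta\Delta)\zeta$. If (7) holds and $\zeta_+>0$, then also*
$$\zeta_+^{-q}\ge e^{-2\beta\Delta_-}\zeta^{-q}+\beta a/16 .\tag{9}$$

*Proof.* The projection onto $\mathcal W$ ignores components orthogonal to its affine hull, so we work within that hull. There,
$$\nabla\Psi(w)-\nabla\Psi(w')=H(w-w')$$
for a symmetric matrix $H$ with $\Delta I\preceq H\preceq\Lambda I$. For relative interior points, this follows by mollifying $\Psi$, averaging its Hessian along the segment, and taking a convergent subsequence. A further limit covers boundary points.

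Put $\theta=1-\beta\Delta$. Then $0\preceq I-\beta H\preceq\theta I$. Since the projection is nonexpansive, the first claim follows.

Moreover $(I-\beta H)^2\preceq\theta(I-\beta H)$, so (7) gives $\zeta_+^2\le\zeta^2\theta(\theta-\beta a\zeta^q)$. We may increase $\theta$ to $1+\beta\Delta_-\in[1,2]$. The inequality $(1-x)^{-q/2}\ge1+qx/2$ then yields
$$\zeta_+^{-q}\ge\theta^{-2}\zeta^{-q}+\frac{\beta a}{2\theta^3},$$
which implies (9). ∎

#### A.2.2 Generalization Bound

**Proof of Theorem 1.**

*Step 1: sensitivities.* Condition on all sampled indices, so that $w^T=A(\mathcal S)$ is deterministic. Let $\pi_{t,j}$ be the fraction of the episodes at iteration $t$ that use $Z_j$, divided by $K$ if $Z_j$ is a support sample. Then $\sum_j\pi_{t,j}=2$. Averaged over the indices, each $\pi_{t,j}$ has mean $1/N$.

Since $\|\partial_j\nabla\Psi_t\|\le B^j_\delta\pi_{t,j}$, Lemma 4 gives
$$\|\partial_jA\|\le\gamma_j:=B_\delta^j\sum_{t<T}\beta_t\pi_{t,j}\prod_{t<k<T}(1-\beta_k\Delta).$$
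If $\Delta>0$, telescoping gives $\sum_t\beta_t\prod_{k>t}(1-\beta_k\Delta)\le1/\Delta$. Apply Lemma 2 and average over the indices:
$$|\mathbb E\Phi(w^T)|\le\frac{B_0^{\rm out}B_\delta^{\rm out}+B_0^{\rm in}B_\delta^{\rm in}}{2N\Delta}.\tag{10}$$
When $G_0\le G$, as in [1], this is at most $2G^2\big(c-\alpha\mu+\frac34\alpha^2L^2(1+2c)\big)/(N\Delta)$, which is smaller than (3).

By (2) and $c\lesssim s+s_*$, the bound (10) is $O\big(1/(N(\delta_*-\delta))\big)$. This proves the theorem when $\delta_*-\delta\ge1$.

Next, $|\mathbb E\Phi(w^T)|\le C$ always, because $\mathbb E\Phi(w^0)=0$, $\Phi$ is Lipschitz and $\mathcal W$ is bounded. This proves the theorem when $s<s_*/2$.

In the remaining range, $c$ is bounded and $\Delta_-\asymp(\delta-\delta_*)_+$. It suffices to prove, for $q$ as in Lemma 3,
$$|\mathbb E\Phi(w^T)|\lesssim N^{-\frac{q+2}{2q+2}}+\Delta_-^{2/q}.\tag{11}$$
We keep the indices fixed and use the convention $1/0=\infty$.

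*Step 2: restarted runs.* Put $u_0=\min\{N^{q/(2q+2)},1/\Delta_-\}$, so $u_0\gtrsim1$. Consider a finite $u$ with $u_0\le u\le2/\Delta_-$.

Let $t(u)$ be the largest $t$ with $\sum_{k=t}^{T-1}\beta_k\ge u$, or $0$ if there is none. Let $A_u$ be the output obtained by starting from $w^0$ at iteration $t(u)$.

The steps of this run sum to at most $u+1/\Lambda$, and $\Delta_-(u+1/\Lambda)\le3$. By Step 1, the sensitivities of $A_u$ sum to $O(u)$.

Either $A_u=A$, or the steps of the restarted run sum to at least $u$. In the second case we iterate (9), noting that two runs which meet stay together. In both cases, for every dataset,
$$\|A_u-A\|\lesssim u^{-1/q}.$$

*Step 3: chaining.* Put $u_i=2^iu_0$. Let $J$ be the first index with $u_J\ge\min\{N^{q/(q+1)},1/\Delta_-\}$. Then $u_J\le2/\Delta_-$.

The first bound of Lemma 2 gives $|\mathbb E\Phi(A_{u_0})|\lesssim u_0/N$.

Let $i<J$. Every fixed convex combination of $A_{u_i}$ and $A_{u_{i+1}}$ has total sensitivity $O(u_i)$. Integrate $\nabla\Phi$ along the segment between these two outputs and apply the second bound of Lemma 2:
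$$\mathbb E|\Phi(A_{u_{i+1}})-\Phi(A_{u_i})|\lesssim u_i^{-1/q}\big(N^{-1/2}+u_i/N\big).$$
For the last link, expand $\Phi$ at $A_{u_J}$ and use that $\nabla\Phi$ is Lipschitz:
$$\mathbb E|\Phi(A)-\Phi(A_{u_J})|\lesssim u_J^{-1/q}\big(N^{-1/2}+u_J/N\big)+u_J^{-2/q}.$$
Summing,
$$|\mathbb E\Phi(A)|\lesssim\frac{u_0}N+\frac{u_0^{-1/q}}{\sqrt N}+\frac1N\sum_{i\le J}u_i^{1-1/q}+u_J^{-2/q}.$$

The first two terms are $O\big(N^{-(q+2)/(2q+2)}+\Delta_-^{1/q}N^{-1/2}\big)$, and $\Delta_-^{1/q}N^{-1/2}\le\Delta_-^{2/q}+1/N$. The third is $O(N^{-2/3})$ for $q=2$ and $O(\log(2N)/N)$ for $q=1$. The fourth is at most $N^{-2/(q+1)}+\Delta_-^{2/q}$. This proves (11). ∎

#### A.2.3 Training Bias

**Proof of Theorem 3 and of the upper bound in Theorem 4.** By (6),
$$\|\nabla\hat F_\delta-\nabla\hat F\|\le\alpha|\delta|(G+LR)\quad\text{on }\mathcal W.$$
Combining this with the integrated form of (7), for $q=2$, gives for all $w,w^\circ\in\mathcal W$
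$$\hat F(w)-\hat F(w^\circ)\le\langle\nabla\hat F_\delta(w),w-w^\circ\rangle+\Xi,\tag{12}$$
where
$$\Xi=\sup_{\zeta\ge0}\Big\{\alpha|\delta|(G+LR)\zeta-\frac\Delta2\zeta^2-\frac a4\zeta^4\Big\}.$$
We always have $\Xi\lesssim|\delta|^{4/3}+\Delta_-^2$. If $\Delta>0$, we also have $\Xi\lesssim\delta^2/\Delta$. Hence $\Xi\lesssim\mathcal B(\delta)+(\delta-\delta_*)_+^2$. At $w=\hat w$ the inner product in (12) is nonpositive, which proves Theorem 3.

For any $w^\circ\in\mathcal W$ that depends only on $\mathcal S$, the update satisfies
$$\mathbb E\|w^{t+1}-w^\circ\|^2\le\mathbb E\|w^t-w^\circ\|^2-2\beta_t\mathbb E\langle\nabla\hat F_\delta(w^t),w^t-w^\circ\rangle+\beta_t^2c^2G^2 .\tag{13}$$
Let $w^\circ$ minimize $F$, so that $\mathbb E\hat F(w^\circ)=\min F$. Sum (13), then apply (12) and Theorem 1:
$$\frac{\sum_{t<T}\beta_t\big(\mathbb EF(w^t)-\min F\big)}{\sum_{t<T}\beta_t}\lesssim\mathcal G(\delta)+\mathcal B(\delta)+\frac{1+\sum_{t<T}\beta_t^2}{\sum_{t<T}\beta_t}.\tag{14}$$
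Letting $T\to\infty$ proves the upper bound in Theorem 4. ∎

**Convergence.** Suppose (7) holds with $q=2$ and a nonnegative quadratic coefficient. Take $w^\circ=\hat w$ in (13) and put $E_t=\mathbb E\|w^t-\hat w\|^2$. Jensen's inequality gives
$$E_{t+1}\le E_t-2a\beta_tE_t^2+\beta_t^2c^2G^2.$$
For a convergent schedule, $E_t$ therefore converges and $\sum\beta_tE_t^2<\infty$. Thus $w^t\to\hat w$ in mean square. We use this for Instances I, II and IV below.

#### A.2.4 Lower Bounds

In every instance, all tasks have the same distribution. Appending an unused uniform label to $z$ makes it non-atomic, as assumed in [1].

**Instance I: the basic rate.** Let $\ell(w,z)=\frac\mu2(w-z)^2$ on $\mathbb R$, with $z$ uniform on $\{\pm z_0\}$. Take $\mathcal W=\{|w|\le2z_0/(c-\alpha\mu)\}$. Since $c-\alpha\mu\ge\alpha(L-\mu)$, a small constant $z_0$ ensures Assumption 1 and the radius bound.

Let $X$ be the query mean minus $\alpha\mu$ times the support mean. Then $\mathbb EX^2\ge z_0^2/N$. The function $\hat F_\delta$ is strongly convex, with minimizer $X/(c-\alpha\mu)$. Also
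$$\Phi(w)-\Phi(0)=\mu(1-\alpha\mu)wX,\qquad F(w)-F(0)=\tfrac\mu2(1-\alpha\mu)^2w^2.$$
So the limiting generalization error is $\gtrsim1/(Nc)$, and the limiting test error is $\gtrsim1/(Nc^2)$.

**A common construction.** The other instances have $c\le\bar c:=2+2s_*$. They use parameters $\eta\in(0,\eta_0]$ and $\rho'\in(0,\rho]$. We choose the small constants $\sigma$, $\kappa$, $\eta_0$ in this order. Put
$$h=\tfrac{L+\mu}2,\quad\omega=\tfrac{L-\mu}2,\quad\nu=\sqrt{\kappa\eta},\quad g=G-\eta,\quad g_0=\frac g{1-\alpha h},\quad y_0=\alpha g_0\asymp1 .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Fix a smooth $\Omega_1$ that equals $t^2/2$ on $[0,1]$, is constant on $[4,\infty)$, and has $|\Omega_1''|\le1$.

On $\mathbb R^p$, let $\Omega(x)=\nu^2\Omega_1(\|x\|/\nu)$. Its radial and tangential curvatures are at most $1$ in absolute value. Thus $\|\nabla^2\Omega\|\le1$, $\|\nabla\Omega\|\le C\nu$ and $|\Omega|\le C\nu^2$. Define
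$$\theta_1(y)=(\omega-\eta)\chi(3y/y_0)+\rho'y\,\chi(2\rho y/\eta),\qquad\theta_2(y)=-(\omega-\eta)\chi\big(3(y+y_0)/y_0\big).$$
These functions have disjoint supports. They satisfy $|\theta_i|\le\omega-\eta/2$, $|\theta_i'|\le C$ and $|\theta_i''|\le C/\eta$.

A sample $z$ specifies an orthogonal projection $Q_z$ and a vector $v_z$ of norm $0$ or $1$. Put $P_z=I-v_zv_z^\top$. For $(x,y)\in\mathbb R^p\times\mathbb R$, set
$$\begin{aligned}\ell((x,y),z)={}&g_0y+\tfrac h2(\|x\|^2+y^2)+\theta_1(y)\Omega(P_zx)+\theta_2(y)\Omega(Q_zx)\\&+\sigma y\,\chi(3y/y_0)\,\langle v_z,x\rangle\chi(\langle v_z,x\rangle).\end{aligned}$$
Let $\mathcal W$ be a closed convex set of points $(x,0)$ with $\|x\|\le\nu/(2\bar c)$ and $|\langle v_z,x\rangle|\le\nu^2$ for all $z$. We identify $(x,0)$ with $x$.

**Lemma 5.** *This instance satisfies Assumption 1 with $\rho'$ in place of $\rho$. Let bars denote averages over $\mathcal D$, and put*
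$$M=(s+\alpha\eta)I+\alpha(\omega-\eta)(I-\bar P),\qquad Y=\tfrac{\rho'}2x^\top\bar Px+\sigma\langle\bar v,x\rangle.$$
*Up to an additive constant that does not depend on the data,*
$$\psi_\delta(x;\mathcal D,z)=\tfrac12(Mx)^\top\big(hI-(\omega-\eta)Q_z\big)Mx-\alpha gY+\tfrac12h\alpha^2Y^2 .\tag{15}$$

*Proof.* Consider the strip $|y|\le y_0/3$. For small $\sigma$, the Hessian of the last term of $\ell$ has norm at most $\omega/4$. So the quadratic form of $\nabla^2\ell-hI$ at $(\xi,\tau)$ is at most, in absolute value,
$$(\omega-\tfrac\eta2)\|P_z\xi\|^2+C\nu\|P_z\xi\||\tau|+\frac{C\nu^2}\eta\tau^2+\frac\omega4\big(\langle v_z,\xi\rangle^2+\tau^2\big).$$
The cross term is at most $\frac\eta2\|P_z\xi\|^2+C\kappa\tau^2$. For small $\kappa$, the total is at most $\omega(\|\xi\|^2+\tau^2)$. The same estimate applies on the support of $\theta_2$, and elsewhere $\nabla^2\ell=hI$. This proves condition 1.

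On $\mathcal W$, the only nonconstant block of the Hessian is the mixed block $\rho'P_zx+\sigma v_z$. The Hessian is therefore $\rho'$-Lipschitz there.

Direct differentiation gives $U_\delta=(Mx,-y_0-\alpha Y)$, with $\|Mx\|\le\nu/2$. The same holds for $\delta=0$. So we may take
$$\mathcal V=\{\|x\|\le\nu,\ |y+y_0|\le\alpha(\rho+\sigma)\nu^2\}.$$
On $\mathcal V$, up to a constant,
$$\ell=\tfrac12x^\top(hI-(\omega-\eta)Q_z)x+g(y+y_0)+\tfrac h2(y+y_0)^2 .$$
This gives (15) and condition 3. Finally, on $\mathcal V$ we have $\|\nabla\ell\|^2\le h^2\kappa\eta+(G-\eta+C\kappa\eta)^2\le G^2$ for small $\kappa$. ∎

Define
$$\lambda_\delta=(\mu+\eta)(s+\alpha\eta)^2-\alpha\rho'g,\qquad\varphi_\delta(x)=\tfrac12\lambda_\delta\|x\|^2+\tfrac18h\alpha^2\rho'^2\|x\|^4.$$
With $\Delta'=\mu s^2-\alpha\rho'G$, we have
$$\Delta'+\eta s^2\le\lambda_\delta\le\Delta'+C\eta,\qquad|\lambda_\delta-\lambda_0|\le C|\delta|.\tag{16}$$
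In particular, for small $\eta_0$,
$$\Delta'\ge0,\quad \alpha|\delta|\le\tfrac14,\quad |\delta|\le\eta^{3/2}\quad\Longrightarrow\quad\lambda_0\ge\eta/32 .\tag{17}$$
Every claim about test error below assumes $|\delta|\le\delta_0$. Here $\delta_0\le\min\{\eta_0^{3/2},1/(4\alpha)\}$ is a sufficiently small constant.

**Instance II: the critical window.** Suppose $\eta:=\max\{\Delta_+,N^{-1/3}\}\le\eta_0$. For small $\eta_0$ this implies $c\le\bar c$. Take $\rho'=\min\{\rho,\mu s^2/(\alpha G)\}$, so that $\Delta'=\Delta_+$. Lemma 3, applied with $\rho'$, shows that the iterates converge to $\hat w$.

Take $p=N^2$ and $Q_z=I$. Let $v_z$ be uniform on the signed coordinate vectors. For a small constant $\kappa_1$, put $\tau=\kappa_1/(N\eta)\le\kappa_1\eta^2$. Take
$$\mathcal W=\{\|x\|\le\nu/(2\bar c),\ \|x\|_\infty\le\tau\}.$$

Let $\hat v$ be the mean of $v_z$ over all $N$ support samples. Since $|\langle v_z,x\rangle|\le\tau$, expanding (15) gives
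$$\hat F_\delta(x)=\varphi_\delta(x)-k(x)\langle\hat v,x\rangle+O(\tau^2),$$
$$F(x)=\varphi_0(x)+O(\tau^2),\qquad\Phi(x)=k(x)\langle\hat v,x\rangle+O(\tau^2).$$
Here $k(x)=\sigma\alpha(g-\frac12h\alpha\rho'\|x\|^2)$ lies in $[k_0,2k_0]$, where $k_0=\sigma\alpha G/2$. By (16), $0\le\varphi_\delta(x)\le C\eta\|x\|^2$ on $\mathcal W$. Consequently
$$k(\hat w)\langle\hat v,\hat w\rangle\ge-\hat F_\delta(\hat w)-C\tau^2.\tag{18}$$

With probability at least $\frac12$, the support samples use distinct coordinates. On this event the point $x=N\tau\hat v$ lies in $\mathcal W$, because $\|x\|=\tau\sqrt N\le\kappa_1\sqrt\eta$. Hence
$$\hat F_\delta(\hat w)\le C\eta N\tau^2-k_0\tau+C\tau^2\le-k_0\tau/2 .$$
Off this event, $\hat F_\delta(\hat w)\le\hat F_\delta(0)=0$. By (18),
$$\mathbb E\Phi(\hat w)\ge k_0\tau/4-C\tau^2\gtrsim\frac1{N\eta}.$$

On the same event, $\|\hat v\|=N^{-1/2}$, so (18) gives $\|\hat w\|\ge\tau\sqrt N/8$. If $|\delta|\le\eta^{3/2}$, then (17) gives
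$$F(\hat w)-F(0)\ge\tau^2(\eta N/4096-C).$$
Since $\eta N\ge\eta_0^{-2}$, the limiting test error is then also $\gtrsim1/(N\eta)$.

**Instance III: beyond the threshold.** Suppose $\Delta<0$. Put $\epsilon=\min\{-\Delta,\omega/64\}$, so that $\epsilon\asymp\delta-\delta_*$. Choose $\rho'$ so that $\Delta'=-\epsilon$. Let $\eta=\kappa_2\epsilon$ for a small constant $\kappa_2$.

Take $p=2^{N+1}$, $v_z=0$ and $Q_z=\operatorname{diag}(z)$, with $z$ uniform on $\{0,1\}^p$. Let $\mathcal W$ be the ball of radius $r_0=\nu/(2\bar c)$ in $x$. Start from any point whose coordinates are all nonzero.

By (15), iteration $t$ multiplies $x_j$ by $1+\beta_tf(x)-\beta_t\xi_{t,j}$ and then projects radially. Here
$$f(x)=-\lambda_\delta-\tfrac12h\alpha^2\rho'^2\|x\|^2\in[\epsilon/2,\epsilon],$$
and $\xi_{t,j}$ is $(s+\alpha\eta)^2(\omega-\eta)$ times the fraction of sampled queries with $z_j=0$. Both $\beta_tf(x)$ and $\beta_t\xi_{t,j}$ lie in $[0,1]$.

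Let $\mathcal J$ be the set of coordinates at which all $N$ query samples equal $1$. It is nonempty with probability at least $1-e^{-2}>\frac34$. Condition on such a sample.

For $j\in\mathcal J$, we have $\xi_{t,j}=0$. For $j\notin\mathcal J$, the variables $\xi_{t,j}$ are bounded and i.i.d. in $t$, with positive mean. Hence $\sum_t\beta_t\xi_{t,j}=\infty$ almost surely. Each iteration multiplies $|x_j|/\|x_{\mathcal J}\|$ by at most $1-\beta_t\xi_{t,j}/2$, so this ratio tends to zero.

Once these ratios are small enough, the unprojected update $x^+$ satisfies $\langle x^+,x\rangle\ge(1+\beta_t\epsilon/4)\|x\|^2$. It follows that $\|x^t\|\to r_0$ and $x^t_j\to0$ for every $j\notin\mathcal J$, almost surely.

Let $\hat z$ be the query mean, and put $k_1=(1-\alpha L+\alpha\eta)^2(\omega-\eta)\ge\omega/8$. Then
$$\Phi(x)=\frac{k_1}2\sum_jx_j^2\big(\hat z_j-\tfrac12\big).$$
So $\Phi(x^t)\to k_1r_0^2/4$ when $\mathcal J\neq\emptyset$, and $\Phi\ge-k_1r_0^2/4$ always. Fatou's lemma gives
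$$\liminf_{T\to\infty}\mathbb E\Phi(w^T)\ge k_1r_0^2/8\gtrsim\epsilon.$$

For small $\delta_0$, (16) gives $\lambda_0\ge-\omega/32$. Therefore
$$F(x)-F(0)\ge\tfrac12(\lambda_0+k_1/2)\|x\|^2\ge\omega\|x\|^2/64.$$
The lower limit of the test error is thus also $\gtrsim\epsilon$.

**Instance IV: the bias.** Let $\delta\neq0$ and $\eta=\min\{\eta_0,\max\{\Delta_+,|\delta|^{2/3}\}\}$. Then $|\delta|\le\eta^{3/2}$ and $\Delta_+\lesssim\eta$. Take $\rho'$ as in Instance II, with $p=1$, $v_z=0$, $Q_z=1$ and $\mathcal W=\{|x|\le\nu/(2\bar c)\}$.

Translate the loss, $\mathcal W$ and $\mathcal V$ by $(R/2,0)$. In coordinates centered at that point, $U_0$ is unchanged and the first coordinate of $U_\delta$ moves by $-\alpha\delta R/2$. For small $\eta_0$, this shift is at most $\nu/2$ in absolute value, and $\nu\le R/2$. So Assumption 1 and the radius bound hold.

Up to constants,
$$F=\varphi_0,\qquad\hat F_\delta(x)=\varphi_\delta(x)-\tfrac12(\mu+\eta)(s+\alpha\eta)\alpha R\,\delta x .$$
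If the minimizer is interior, then $|\varphi_\delta'(x)|\le C\eta|x|$ gives $|\hat w|\gtrsim|\delta|/\eta$. If it is an endpoint, then $|\hat w|\gtrsim\sqrt\eta\ge|\delta|/\eta$. By (17), the limiting test error is $\gtrsim\delta^2/\eta\gtrsim\mathcal B(\delta)$.

**Proof of Theorem 2 and of the lower bound in Theorem 4.** It suffices to attain each summand separately. Instance III gives $(\delta-\delta_*)_+$ for both errors. Instance IV gives $\mathcal B(\delta)$ for the test error.

For the first summand of $\mathcal G$, put $\eta=\max\{\Delta_+,N^{-1/3}\}$. If $\eta>\eta_0$, then $\max\{\delta_*-\delta,N^{-1/3}\}\gtrsim c$, and Instance I suffices for both theorems.

If $\eta\le\eta_0$, the summand has order $1/(N\eta)$. Instance II attains it for the generalization error, and also for the test error when $|\delta|\le\eta^{3/2}$. When $|\delta|>\eta^{3/2}$, we have $\mathcal B(\delta)\asymp|\delta|^{4/3}\ge\eta^2\ge1/(N\eta)$, so Instance IV suffices. ∎

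### A.3. Further Analysis

**Proof of Corollary 1.** We apply Theorem 4 throughout.

*Case $\delta_*\ge0$.* The function $\mathcal G$ is nondecreasing, so $\delta>0$ gives no gain in order. If $\delta<0$ and $|\delta|\le\max\{\delta_*,N^{-1/3}\}$, then $\mathcal G(\delta)\ge\mathcal G(0)/2$. For the other negative values of $\delta$, we have $\delta_*-\delta\le2|\delta|\le2|\delta|^{2/3}$. Hence
$$\mathcal B(\delta)\ge\tfrac12|\delta|^{4/3}\ge\tfrac12N^{-4/9}\ge\tfrac12\mathcal G(0).$$

*Case $\delta_*=-\varepsilon$.* For $\delta\ge\delta_*$,
$$\mathcal G(\delta)+\mathcal B(\delta)=N^{-2/3}+\varepsilon+\delta+|\delta|^{4/3}.$$
This gives the stated order of $\mathrm{TE}(\delta_*)$ and of the infimum over $\delta\ge0$. The expression is also $\gtrsim N^{-2/3}+\varepsilon^{4/3}$, since either $\varepsilon+\delta\ge\varepsilon/2$ or $|\delta|\ge\varepsilon/2$.

For $\delta<\delta_*$, we have $\mathcal B(\delta)=|\delta|^{4/3}\ge\varepsilon^{4/3}$. If $|\delta|\le N^{-1/3}$, then also $\mathcal G(\delta)=N^{-2/3}$. Otherwise $\mathcal B(\delta)\ge N^{-4/9}\ge N^{-2/3}$. So $\delta=\delta_*$ is optimal up to a constant factor. ∎
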